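# TWO SENSORS IDENTIFY A FOLDED ANALYTIC MIXTURE OF ANY NUMBER OF SMOOTH, NOWHERE ANALYTIC SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kagan, Linnik and Rao showed that two linear sensors identify the mixing matrix of any number of independent non-gaussian sources, if no two columns are collinear. We prove a nonlinear counterpart. The mixing is an unknown proper real-analytic map, and the source densities are smooth but nowhere analytic. Suppose that the support of the observations is bounded somewhere by an exposed fold along which every source varies. Then every other proper analytic representation, with smooth densities and no more sources, agrees with the true mixing on an open box up to permutation and reparametrization of the sources. If all densities are positive, the sensors are bounded below and the true mixing is generic, the agreement is global and the source laws are unique too. Two real sensors suffice, and no auxiliary variable or time structure is used.

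## 1. INTRODUCTION

In independent component analysis (ICA) one observes the law of a mixture $X=f(S)$ of independent sources and asks how much of $f$ and $S$ it determines. For invertible linear $f$ the answer is Comon's theorem [5]. Theis [20] reproved it, in the real and the complex case, by showing that a second representation forces a source density to solve a differential equation. He proposed carrying such arguments over to nonlinear mixtures.

The linear theory does not need invertibility: the mixing matrix remains identifiable with more sources than sensors [7, 13]. The nonlinear problem is ill-posed even in the invertible case [11]. Positive results without side information concern restricted classes, such as post-nonlinear [19], conformal [3] and piecewise affine maps [14]. Wu [22] allows non-injective piecewise affine maps between spaces of equal dimension. Chen et al. [4] identify polynomial images of a gaussian vector from many more sensors than sources. Closest to our work, Manring and Huang [16] identify analytic diffeomorphisms when the source density is known and has kinks. The idea of contrasting an analytic mixing with a non-analytic density appears there. All these results need at least as many sensors as sources.

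We identify a nonparametric mixing of $n$ sources from $m\ge2$ sensors, where $n$ is arbitrary and the source laws are unknown. For $n>m$, two representations are not related by a change of variables, and the observed density is only an integral over unknown fibres. However, at a fold on the boundary of the data the fibre shrinks to a point. The leading term of the Laplace transform of $X$ is then a product of source densities, that is, a separated function in the sense of [20].

The full expansion gives infinitely many differential equations linking the densities of two representations. A nowhere analytic function solves no analytic ordinary differential equation, and we deduce that this system has formal solutions in which every source density oscillates rapidly. These oscillations displace the critical point in all $n$ directions and reveal the whole Taylor series of the mixing.

Section 2 fixes notation, section 3 states the model and the results, and section 4 contains the proofs.

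## 2. NOTATION

Smooth means $C^\infty$ and analytic means real-analytic. A map is *proper* if preimages of compact sets are compact. The unit vectors are $e_j$.

Let $M=M_1\times\dots\times M_n$, where each $M_j$ is $\mathbb R$ or the circle $\mathbb R/2\pi\mathbb Z$. A *slice* is a set $\{s\in M:s_j=u\}$. A *face* is a slice or $M$ itself.

For analytic $f:M\to\mathbb R^m$ and $\xi\in\mathbb R^m$ put $f_\xi=\langle\xi,f\rangle$. A critical point of $f_\xi$ is *nondegenerate* if its Hessian $H$ is invertible, and we then write $G=H^{-1}$. Such a point continues to an analytic function $s(\xi)$ with
$$ds=-G\,Df^\top d\xi .$$
Each $ds_j$ is a linear form on $\mathbb R^m$.

## 3. INDETERMINACIES OF OVERCOMPLETE NONLINEAR ICA

**Definition 3.1.** A *model* $(f,S)$ consists of independent sources $S_j\in M_j$ with smooth densities $p_j$, and an analytic map $f:M\to\mathbb R^m$ that is proper on the support of $p=p_1\otimes\dots\otimes p_n$. We require $\{p_j>0\}$ to be an open interval if $M_j=\mathbb R$, and the whole circle otherwise. The model is *full* if $p>0$ on $M$. The sources are *nowhere analytic* if no $p_j$ is analytic on any subinterval of $\{p_j>0\}$.

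Properness is automatic for bounded or angular sources. An angular source is a complex source of modulus one, and one complex sensor corresponds to $m=2$.

Nowhere analytic functions are typical among smooth functions in the sense of Baire category [18]. One example of such a source is $\sum_k2^{-k}U_k$ with i.i.d. uniform $U_k$ [8]. Others arise by multiplying a positive analytic density by $\exp(c\sum_ke^{-2^{k/2}}\cos 2^ks)$ with $c\neq0$ and normalizing.

The support of $X=f(S)$ is $f(\operatorname{supp}p)$. Let $\Xi$ be the interior of the set of $\xi$ for which all sets $\{x\in\operatorname{supp}X:\langle\xi,x\rangle\le c\}$ are compact. It depends only on the law of $X$. It equals $\mathbb R^m$ if $X$ is bounded, and it contains the open positive orthant if the sensors are bounded below. Writing $\xi\in\Xi$ as a convex combination of nearby directions shows that the sublevel sets of $f_\xi$ in $\operatorname{supp}p$ are compact locally uniformly in $\xi$.

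**Definition 3.2.** A model has an *exposed fold* if, for some $\xi\in\Xi$, the function $f_\xi$ has exactly one minimizer on $\operatorname{supp}p$, this point lies in $\{p>0\}$ and is nondegenerate, and $ds_j\ne0$ there for every $j$.

For example, $f(s)=(|s|^2,\sum_js_j)$ has an exposed fold if $p(0)>0$. For bounded sources the condition persists under $C^2$-small changes of $f$.

**Theorem 3.3 (Identifiability).** *Let $(f,S)$ be a model with $n$ nowhere analytic sources and an exposed fold. Let $(g,T)$ be any model with $n'\le n$ sources such that $g(T)$ and $f(S)$ have the same law. Then $n'=n$ and, after renumbering the $T_j$,*
$$g(t)=f(\tau_1(t_1),\dots,\tau_n(t_n))\tag{1}$$
*on a nonempty open box in the support of $T$. Each $\tau_j$ is an analytic diffeomorphism between intervals.*

No genericity is assumed of $g$. For a global statement we need a generic $f$.

**Definition 3.4.** Let $n,m\ge2$. An analytic map $f$ is *regular* if the following hold.

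- **(R1)** For each $j$, different values of $s_j$ give different functions of the remaining variables, and $\partial_jf$ vanishes identically on no slice $\{s_j=u\}$.
- **(R2)** For almost every $\xi$, every critical point of $f_\xi$ is nondegenerate, and there the $n$ quadratic forms $(ds_j)^2/G_{jj}$ are defined, nonzero and distinct.
- **(R3)** For any faces $A,B$, possibly equal, and almost every $\xi$, the critical points of $f_\xi|_A$ are nondegenerate, and $f_\xi(a)\neq f_\xi(b)$ whenever $a\ne b$ are critical points of $f_\xi|_A$ and $f_\xi|_B$ respectively.

**Proposition 3.5.** *Let $n,m\geq2$ and let $f_0:M\to\mathbb R^m$ be analytic. Let $\mu_\nu$ run through the monomials of degree at most five in the functions $\tanh s_j$ (real sources) and $\cos s_j,\sin s_j$ (angular sources). Then $f_0+\sum_\nu c_\nu\mu_\nu$ is regular for almost all choices of the vectors $c_\nu\in\mathbb R^m$.*

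These perturbations are bounded, so they change neither properness nor $\Xi$.

**Theorem 3.6 (Uniqueness).** *Let $(f,S)$ be a full model with $n$ nowhere analytic sources, $f$ regular and $\Xi\ne\emptyset$. Let $(g,T)$ be any full model with $n'\le n$ sources and the same observed law. Then $n'=n$ and, after renumbering, (1) holds everywhere and $\tau_j(T_j)$ has the law of $S_j$. Each $\tau_j$ is an analytic diffeomorphism of the line or an analytic finite covering of the circle.*

Thus the law of $X$ determines the least number of sources and, up to these trivial changes, the mixing, the source laws and the conditional law of $S$ given $X$. For angular sources, fullness, properness and $\Xi\neq\emptyset$ are automatic.

If both mixings are regular, a fold in the interior of the data is enough to identify the mixing.

**Theorem 3.7.** *Let $(f,S)$ and $(g,T)$ be full models with regular mixings and the same observed law. Suppose that the $S_j$ are nowhere analytic and that some $f_\xi$ has a nondegenerate critical point. Then the numbers of sources agree and, after renumbering, (1) holds everywhere with analytic diffeomorphisms $\tau_j$.*

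The contrast in regularity is essential. If two real sources have positive analytic densities, one can transform them into gaussians, rotate and transform back [11]. This gives a continuum of analytic diffeomorphisms that mix the sources and preserve their law. The same construction works for all smooth positive densities if $g$ need only be smooth. The bound $n'\le n$ excludes dummy sources. With one sensor, source laws fail to be unique already for $n=1$, since mass can be moved between the two sides of a minimum.

## 4. PROOF

### 4.1 Characterization of analytic germs

Let $I$ be an open interval with coordinate $\theta$. By Zorn's lemma, any given nonempty open subset of $I$ belongs to a maximal filter $\mathfrak U$ of nonempty open subsets of $I$. An open set that meets every member of $\mathfrak U$ is itself a member. Hence, if a union of two open sets is dense in a member, one of the two is a member.

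Let $\mathcal F$ be the ring of smooth real functions defined on members of $\mathfrak U$, where two functions are identified if they agree on a member. It is a field, because the union of $\{u\ne0\}$ and the interior of $\{u=0\}$ is dense in the domain of $u$. The functions that are analytic on some member form a subfield $\mathcal K$. Both fields are closed under $\partial u=u'$.

**Lemma 4.1.** *If $u\in\mathcal F\setminus\mathcal K$, then $u,u',u'',\dots$ are algebraically independent over $\mathcal K$.*

*Proof.* Suppose $R(u,\dots,u^{(r)})=0$ for a nonzero $R\in\mathcal K[Y_0,\dots,Y_r]$. Choose first $r$ and then the degree in $Y_r$ minimal. Then $(\partial R/\partial Y_r)(u,\dots,u^{(r)})$ is nonzero in $\mathcal F$, so it has no zeros on some member of $\mathfrak U$. There the implicit function theorem locally expresses $u^{(r)}$ as an analytic function of $\theta,u,\dots,u^{(r-1)}$. By Cauchy's theorem on analytic differential equations, $u\in\mathcal K$. □

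Next we turn this independence into formal oscillations. Let $\mathcal L=\mathcal F((\eta^{-1}))$, with $\partial$ acting on coefficients. For $x\in(0,\infty)^n$ consider the differential ring
$$\mathcal A=\mathcal L[E_1,\dots,E_n]/(E_1^2,\dots,E_n^2),\qquad \partial E_j=x_j\eta E_j .$$
The symbol $E_j$ plays the part of an infinitesimal multiple of $e^{x_j\eta\theta}$. Write $E^J=\prod_{j\in J}E_j$.

**Lemma 4.2.** *Let $P_1,\dots,P_n\in\mathcal F\setminus\mathcal K$. There is a $\mathcal K$-linear derivation $\delta:\mathcal F\to\mathcal L$ with all $\delta P_j\neq0$ and the following property. For every $x$ there is a $\mathcal K$-algebra homomorphism*
$$\rho:\mathcal F\to\mathcal A,\qquad \rho(u)=\sum_J\rho_J(u)E^J,$$
*that commutes with $\partial$ and satisfies $\rho_\emptyset(u)=u$ and $\rho_{\{j\}}(u)=(\delta u)(x_j\eta)$.*

*Proof.* We use Kähler differentials in the manner of Johnson [12] and Ax [1]. The ring $\mathcal D=\mathcal F[\partial]$ of linear differential operators is a left principal ideal domain. It acts on $\Omega=\Omega_{\mathcal F/\mathcal K}$ by $\partial(a\,du)=a'\,du+a\,d(u')$. In characteristic zero, algebraically independent elements have linearly independent differentials. By lemma 4.1, each $\mathcal D\,dP_j$ is therefore free of rank one.

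For $c>0$, let $\mathcal L_c$ be $\mathcal L$ with $\partial$ acting as $w\mapsto w'+c\eta w$. A nonzero operator of order $r$ with leading coefficient $l$ acts on it as $l(c\eta)^r(1+N)$, where $N$ lowers the degree in $\eta$. This map is invertible by the geometric series. So $\mathcal L_c$ is divisible, and by Baer's criterion it is an injective $\mathcal D$-module.

Hence for each $j$ some $\mathcal D$-linear map $\Omega\to\mathcal L_1$ sends $dP_j$ to $1$. A generic real linear combination of these maps annihilates no $dP_j$. Composing it with $d$ gives $\delta$. The substitution $\eta\mapsto x_j\eta$ is $\mathcal D$-linear from $\mathcal L_1$ to $\mathcal L_{x_j}$. This defines $\rho$ modulo $\mathfrak m^2$, where $\mathfrak m=(E_1,\dots,E_n)$.

Suppose $\rho$ is defined modulo $\mathfrak m^r$. Field extensions in characteristic zero are formally smooth [17, §26], so $\rho$ lifts to a $\mathcal K$-algebra homomorphism $\tilde\rho$ modulo $\mathfrak m^{r+1}$. The defect $\partial\tilde\rho-\tilde\rho\partial$ is a $\mathcal K$-linear derivation into $W=\mathfrak m^r/\mathfrak m^{r+1}$. It thus equals $D\circ d$ for an $\mathcal F$-linear map $D:\Omega\to W$.

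Make $W\oplus\Omega$ a $\mathcal D$-module by $\partial(w,\omega)=(\partial w+D\omega,\partial\omega)$. The submodule $W$ is a finite direct sum of modules $\mathcal L_c$, so it is injective. The projection onto $\Omega$ therefore has a $\mathcal D$-linear section $\omega\mapsto(\gamma\omega,\omega)$. This means that $\partial\gamma+D=\gamma\partial$. So $\tilde\rho+\gamma\circ d$ is a lift that commutes with $\partial$. Since $\mathfrak m^{n+1}=0$, induction finishes the proof. □

For $u\in\mathcal L$ let $\hat u(z)=\sum_iu^{(i)}z^i/i!$ be its Taylor series. Applying $\rho$ coefficientwise gives, for $u\in\mathcal F$,
$$\rho(\hat u(z))=\sum_J E^J\,e^{\eta x_Jz}\,\widehat{\rho_J(u)}(z),\qquad x_J=\sum_{j\in J}x_j.\tag{2}$$

### 4.2 Formal Laplace integrals

A *phase* is a series $\varphi=\frac12z^\top Hz+V(z)\in\mathcal K[[z_1,\dots,z_n]]$, where $H$ is symmetric and invertible and $V$ has order at least three. With $G=H^{-1}$, put
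$$\langle a\rangle_\varphi=\sum_{k\ge0}\varepsilon^k\sum_{i=0}^{2k}\frac{\big(\tfrac12\partial_z^\top G\partial_z\big)^{k+i}\big((-V)^ia\big)(0)}{i!\,(k+i)!}$$
for a power series $a$. Each coefficient is a finite $\mathcal K$-linear combination of Taylor coefficients of $a$.

For real smooth $\varphi$ and $a$, with $H$ positive definite and $a$ supported near $0$, Laplace's method gives
$$\int e^{-\varphi/\varepsilon}a\,dz\sim(2\pi\varepsilon)^{n/2}|\det H|^{-1/2}\langle a\rangle_\varphi\qquad(\varepsilon\downarrow0).\tag{3}$$
For any invertible $H$, the integral $\int e^{i\lambda\varphi}a\,dz$ has the same expansion with $\varepsilon=i/\lambda$ and with $(2\pi\varepsilon)^{n/2}$ replaced by $(2\pi/\lambda)^{n/2}e^{i\pi\operatorname{sgn}H/4}$ [10, Theorem 7.7.5].

Let $z(w)=Gw+\dots$ be the formal solution of $\nabla\varphi(z)=w$. The *Legendre transform*
$$\Phi(w)=w\cdot z(w)-\varphi(z(w))=\tfrac12w^\top Gw+\dots$$
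determines $\varphi$, because $\nabla\Phi$ is the inverse of $\nabla\varphi$.

Put $y=\varepsilon\eta$, so that $\mathcal L[[\varepsilon]]=\mathcal L[[y]]$. Let $\mathcal B=\mathcal F[[y]]((\eta^{-1}))$ be the subring of series whose degree in $\eta$ is bounded above.

**Lemma 4.3.** *Let $v\in\mathbb R^n$ and $a=\sum_{r\le d}\eta^ra^{[r]}$ with $a^{[r]}\in\mathcal F[[z]]$. Then*
$$\langle e^{\eta v\cdot z}a\rangle_\varphi=B\,\exp\big(\eta\,\Phi(yv)/y\big)$$
*for some $B\in\mathcal B$ with $B|_{y=0}=a|_{z=0}$. The coefficient of $\eta^d$ in $B$ is $a^{[d]}(z(yv))$ times a unit of $\mathcal F[[y]]$.*

*Proof.* First let $\varphi$ and $a$ be real polynomials with $H$ positive definite, and cut off $a$ outside a small neighbourhood of $0$. Apply (3) at the minimum $z(w)$ of $\varphi-w\cdot z$:
$$e^{-\Phi(w)/\varepsilon}\int e^{(w\cdot z-\varphi)/\varepsilon}a\,dz\sim\frac{(2\pi\varepsilon)^{n/2}}{(\det H)^{1/2}}\sum_k\varepsilon^ka_k(w).$$
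Here $a_0(w)=a(z(w))\det\big(G\varphi''(z(w))\big)^{-1/2}$. By the Morse lemma with parameters, this expansion may be differentiated in $w$. Applying $(\varepsilon\partial_w)^\alpha$ to the integral at $w=0$ inserts the factor $z^\alpha$. Hence, as formal series in $\varepsilon$ and $\zeta$,
$$\langle e^{\zeta\cdot z}a\rangle_\varphi=e^{\Phi(\varepsilon\zeta)/\varepsilon}\sum_k\varepsilon^ka_k(\varepsilon\zeta).$$
Every coefficient on either side is a universal polynomial in $G$ and finitely many coefficients of $V$ and $a$. The identity holds on an open set of real values of these, so it holds over $\mathcal F$.

Each power of $\varepsilon$ carries a polynomial in $\zeta$, so we may put $\zeta=\eta v$. Summing over $r$ gives $B=\sum_{r,k}\eta^{r-k}y^ka_k^{[r]}(yv)$, which has the stated properties. □

**Lemma 4.4.** *If $\Psi_1,\dots,\Psi_N\in y\mathcal F[[y]]$ are distinct, then the series $e^{\eta\Psi_i}$ are linearly independent over $\mathcal B$.*

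*Proof.* Take a shortest nontrivial relation $\sum_i B_ie^{\eta\Psi_i}=0$. It has $N\ge2$ terms, and we may assume $\Psi_N=0$. Let a dot denote $d/dy$. Applying $B_N\frac d{dy}-\dot B_N$ removes the last term and replaces $B_i$ by
$$\eta\dot\Psi_iB_NB_i+B_N\dot B_i-\dot B_NB_i.$$
For $i<N$ the first summand is nonzero and has higher degree in $\eta$ than the other two. So the new relation is nontrivial and shorter, a contradiction. □

### 4.3 A substitute for the Darmois–Skitovitch theorem

Fix an analytic curve of directions $\xi(\theta)$, $\theta\in I$, and a model $(g,T)$ with densities $q_l$. A *sheet* is an analytic curve $t(\theta)$ of nondegenerate critical points of $g_{\xi(\theta)}$ in $\{q>0\}$, such that each $t_l$ is either constant or an embedding of $I$. In the second case we say that $t_l$ *moves*.

Near $t(\theta)$ we use the coordinates $z_l\mapsto t_l(\theta+z_l)$ if $t_l$ moves, and $z_l\mapsto t_l+z_l$ otherwise. In these coordinates the Taylor series of $g_{\xi(\theta)}$, without its constant term, is a phase $\varphi$. The Taylor series of the density is separated:
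$$a=b(z)\prod_{l\text{ moving}}\hat Q_l(z_l),\qquad Q_l=(q_l\circ t_l)\,|t_l'|,\quad b\in\mathbb R[[z]].$$
We call $\mathcal J=|\det H|^{-1/2}\langle a\rangle_\varphi\in\mathcal F[[\varepsilon]]$ the *series* of the sheet.

In the next two lemmas, $s(\theta)$ is a sheet of $(f,S)$ on which all coordinates move, and the sources are nowhere analytic. Its phase is $\varphi$, its series is $\mathcal J$, and $P_j=(p_j\circ s_j)|s_j'|$. Note that $P_j\notin\mathcal K$.

**Lemma 4.5.** *Suppose that $\mathcal J=\sum_\sigma\mathcal J_\sigma$ for finitely many sheets $\sigma$ of a model with $n$ sources. Then on one of these sheets all coordinates move and, after renumbering them, $\varphi_\sigma=\varphi$.*

The proof extracts the interaction of $n$ oscillations. It is a formal analogue of higher-order linearization in inverse problems [15].

*Proof.* Give the sheet $s(\theta)$ the index $\sigma=0$. For a map $\kappa$ of $\{1,\dots,n\}$ into itself, put $L_\kappa w=\sum_jw_je_{\kappa(j)}$. Choose $x\in(0,\infty)^n$ such that, for all $\sigma$ and $\kappa$,
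$$\Phi_\sigma(yL_\kappa x)=\Phi(yx)\quad\Longrightarrow\quad\Phi_\sigma\circ L_\kappa=\Phi.\tag{4}$$
This only requires $x$ to avoid the zeros of finitely many nonzero polynomials over $\mathcal K$. If $\Phi_\sigma\circ L_\kappa=\Phi$, then $\kappa$ is a permutation, because $\Phi$ has an invertible Hessian.

Apply the homomorphism $\rho$ of lemma 4.2 to the identity $\mathcal J=\sum_{\sigma\ne0}\mathcal J_\sigma$. It fixes the phases, the determinants and the factors $b_\sigma$. Now take the coefficient of $E_1\cdots E_n$. By (2), the sheet $\sigma$ contributes
$$|\det H_\sigma|^{-1/2}\sum_\kappa\Big\langle e^{\eta L_\kappa x\cdot z}\;b_\sigma\prod_{l\text{ moving}}\widehat{\rho_{\kappa^{-1}(l)}(Q_{\sigma l})}(z_l)\Big\rangle_{\varphi_\sigma},$$
where $\kappa$ runs through the maps into its set of moving coordinates. By lemma 4.3 each term has the form
$$B_{\sigma\kappa}\exp\big(\eta\Phi_\sigma(yL_\kappa x)/y\big),\qquad B_{\sigma\kappa}\in\mathcal B.$$
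By lemma 4.4, the terms with exponent $\eta\Phi(yx)/y$ must balance among themselves.

On the sheet $0$, these terms belong to the set $\Gamma$ of permutations with $\Phi\circ L_\kappa=\Phi$. This set contains the identity. Write $\delta P_l=r_l\eta^{d_l}+\text{lower terms}$, with $r_l\ne0$. At $y=0$, the sum $|\det H|^{1/2}\sum_{\kappa\in\Gamma}B_{0\kappa}$ equals $\sum_{\kappa\in\Gamma}\prod_j(\delta P_{\kappa(j)})(x_j\eta)$. Its coefficient of $\eta^{d_1+\dots+d_n}$ is
$$r_1\cdots r_n\sum_{\kappa\in\Gamma}\prod_jx_j^{d_{\kappa(j)}},$$
which is nonzero since all $x_j>0$.

So some term with $\sigma\neq0$ has the same exponent. By (4), $\Phi_\sigma\circ L_\kappa=\Phi$ and $\kappa$ is a permutation. In particular all coordinates of this sheet move. Inverting the Legendre transform finishes the proof. □

**Lemma 4.6.** *Suppose that the diagonal entries of the inverse Hessian $G$ of $\varphi$ are distinct on $I$. Let $Q_1,\dots,Q_n$ be smooth on $I$, with $\langle\prod_j\hat P_j(z_j)\rangle_\varphi=\langle\prod_j\hat Q_j(z_j)\rangle_\varphi$ at every $\theta$. Then the ratios $b_j=Q_j/P_j$ are constants with product $1$.*

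*Proof.* The terms of order $\varepsilon^0$ give $\prod_j b_j=1$. Apply $\rho$ with $x=(1,\dots,1)$ and take the coefficient of $E_1$:
$$\sum_j\langle e^{\eta z_j}a_j\rangle_\varphi=0,\qquad a_j=\widehat{\delta P_j}\prod_{l\ne j}\hat P_l-\widehat{\delta Q_j}\prod_{l\ne j}\hat Q_l .$$
The series $\Phi(ye_j)=\frac12G_{jj}y^2+\dots$ are distinct. By lemma 4.4, the factor $B$ of lemma 4.3 vanishes for each $j$.

Setting $y=0$ gives $\delta Q_j=b_j\,\delta P_j$. Therefore
$$a_j=(1-\beta)\,\widehat{\delta P_j}\prod_{l\neq j}\hat P_l,\qquad\beta=\prod_l\hat b_l(z_l).$$
The last assertion of lemma 4.3 now gives $\beta(z(ye_j))=1$. Its term of first order in $y$ reads $\sum_l(b_l'/b_l)G_{lj}=0$. This holds for all $j$, so every $b_l'$ is zero in $\mathcal F$. The filter can be chosen to contain any subinterval. Hence $b_l'$ vanishes on a dense set, and so on $I$. □

### 4.4 Proof of theorem 3.3

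Let $\xi_0$ be the direction of the exposed fold. Choose $\xi_1$ with all $ds_j(\xi_1)\ne0$, and put
$$\xi(\theta)=\xi_0+\theta\xi_1+\sum_{i=1}^m\theta^{i+1}e_i.$$
The values of this curve on any interval span $\mathbb R^m$. For $\theta$ near $0$, the function $f_{\xi(\theta)}$ has a unique minimizer $s(\theta)$ on $\operatorname{supp}p$. These points form a sheet on which all coordinates move. The minimum $h(\theta)$ is analytic. It is also the minimum of $g_{\xi(\theta)}$ on $\operatorname{supp}q$, since it depends only on $\operatorname{supp}X$.

Put $\chi_\theta=g_{\xi(\theta)}-h(\theta)$. The observed laws agree, so (3) gives
$$\int e^{-\chi_\theta/\varepsilon}q\,dt\sim(2\pi\varepsilon)^{n/2}\mathcal J,\tag{5}$$
and $\mathcal J$ has a positive constant term.

Consider a zero of $\chi_\theta$ at which $q>0$. It contributes at least $c\,\varepsilon^{n'/2}$ to the integral. If it is degenerate, then $\chi_\theta\le C(|u_1|^3+u_2^2+\dots+u_{n'}^2)$ in suitable linear coordinates, and it contributes at least $c\,\varepsilon^{n'/2-1/6}$. Since $n'\le n$, comparison with (5) shows that every such zero is nondegenerate, and that $n'=n$ if one exists. These zeros form a discrete, relatively compact semianalytic set, so there are finitely many.

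The remaining zeros in $\operatorname{supp}q$ form a compact set $Z$ on which $q$ vanishes to infinite order. By Łojasiewicz's inequality [2], $\chi_\theta\ge c\operatorname{dist}(\cdot,Z)^r$ near $Z$ in $\operatorname{supp}q$, for some $r$. Thus $q\le C_N\chi_\theta^N$ there for every $N$, and this region contributes $O(\varepsilon^N)$. Away from all zeros the integral is exponentially small. So a zero with $q>0$ exists, and $n'=n$.

Over a small compact $\theta$-interval, the set $\{(\theta,t):\chi_\theta(t)=0,\ q(t)>0\}$ is relatively compact and semianalytic, with finite fibres. By analytic cell decomposition [6], over some open subinterval $I$ it is a finite union of disjoint analytic graphs $t_\sigma(\theta)$. After shrinking $I$, these are sheets. Now (3) and (5) give $\mathcal J=\sum_\sigma\mathcal J_\sigma$.

By lemma 4.5 we may assume $\varphi_\sigma=\varphi$ for one $\sigma$ on which all coordinates move. The coefficients of these phases are analytic on $I$, so they agree on all of $I$. The critical values both equal $h(\theta)$. By the identity theorem,
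$$\big\langle\xi(\theta),\,f(s_1(u_1),\dots,s_n(u_n))-g(t_{\sigma1}(u_1),\dots,t_{\sigma n}(u_n))\big\rangle=0$$
for all $\theta\in I$ and $u\in I^n$. The vectors $\xi(\theta)$ span $\mathbb R^m$, so (1) holds with $\tau_j=s_j\circ t_{\sigma j}^{-1}$. □

### 4.5 Proof of theorem 3.6

By (R2) and (R3), almost every $\xi\in\Xi$ gives an exposed fold. So $n'=n$, and (1) holds on a box $U_1\times U'$. Let $N_j$ be the state space of $T_j$, and write $\tau'=(\tau_2,\dots,\tau_n)$.

*Step 1: continuation.* Let $A$ be the set of $t\in N_1$ for which some $s\in M_1$ satisfies
$$g(t,t')=f(s,\tau'(t'))\quad\text{for all }t'\in U'.$$
By (R1) and the identity theorem, $s$ is unique. Call it $\tau_1(t)$. Since $f$ is proper, $A$ is closed and $\tau_1$ is continuous on $A$.

Let $t_0$ be an accumulation point of $A$. By (R1), $\partial_1f_i(\tau_1(t_0),\tau'(t'))\ne0$ for some $i$ and some $t'\in U'$. Hence $\tau_1$ agrees on $A$ near $t_0$ with an analytic function. By the identity theorem, $A$ contains a neighbourhood of $t_0$. So the accumulation points of $A$ form a nonempty open and closed set, and $\tau_1$ is analytic on all of $N_1$.

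The same argument applies to each $\tau_j$. Then (1) holds everywhere by the identity theorem. Each $\tau_j$ is proper because $g$ is.

*Step 2: an extreme point of the difference.* The critical values of $\tau_j$ form a closed discrete set $C_j$. The variable $\tau_j(T_j)$ has a density $\tilde q_j$ that is smooth off $C_j$. The signed measure $\nu=(p-\tilde q_1\otimes\dots\otimes\tilde q_n)\,ds$ satisfies $f_*\nu=0$. Assume that $\nu\ne0$.

Let $Y_j$ be the closed set of points near which $\tilde q_j/p_j$ is not almost everywhere constant. If $\nu$ vanishes on a box, these ratios are constant on its sides. So every slice $\{s_j=u\}$ with $u\in Y_j$ lies in $\operatorname{supp}\nu$. Let $D_j\subset Y_j$ be the countable set of endpoints of the components of $M_j\setminus Y_j$.

Choose $\xi\in\Xi$ satisfying (R2), and satisfying (R3) for all pairs among $M$ and the slices $\{s_j=u\}$ with $u\in D_j$. We also require that no critical point of $f_\xi$ has a coordinate $s_j$ in $C_j$. Since $ds_j\neq0$, this excludes only a null set.

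Let $s^*$ minimize $f_\xi$ on $\operatorname{supp}\nu$. If $s_j^*\notin Y_j$ for all $j$, then $s^*$ is interior to $\operatorname{supp}\nu$, so it is critical. If $s_j^*\in Y_j$, then $s^*$ minimizes $f_\xi$ on its $j$-th slice. This leaves two cases.

- (a) The point $s^*$ is critical on $M$.
- (b) There is exactly one $j$ with $s_j^*\in Y_j$, and $\partial_jf_\xi(s^*)\ne0$.

In case (b), $Y_j$ has no nearby points on the side where $f_\xi$ decreases, so $s_j^*\in D_j$. By (R3), the minimizer $s^*$ is therefore unique. We show in each case that $\nu$ vanishes near $s^*$, which is a contradiction.

*Step 3: case (a).* The ratios $\tilde q_j/p_j$ are smooth near $s_j^*$. Suppose first that the Hessian $H$ is not positive definite. Choose $v$ with $v^\top Hv<0$ and all $v_j\ne0$. Then $s^*+uv\notin\operatorname{supp}\nu$ for small $u\ne0$. Hence each ratio is constant on both sides of $s_j^*$. By continuity the ratios are constant near $s_j^*$, and their product is $1$.

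Now suppose that $H$ is positive definite. By (R2), choose $\xi_1$ such that the numbers $G_{jj}/ds_j(\xi_1)^2$ are finite and distinct. Along $\xi+\theta\xi_1$, the point $s^*$ continues to a sheet. At $\theta=0$ these numbers are the diagonal entries of the inverse Hessian of its phase, so those entries are distinct for small $\theta$.

For small $\theta$, the part of $\operatorname{supp}\nu$ outside a fixed small neighbourhood of $s^*$ lies above the critical value by a positive margin. Since $f_*\nu=0$, expansion (3) yields the hypothesis of lemma 4.6 with $Q_j=(\tilde q_j\circ s_j)|s_j'|$. That lemma shows that $\nu=0$ near $s^*$.

*Step 4: case (b).* Near $s^*$, the density of $\nu$ is an integrable function of $s_j$ times $\prod_{l\neq j}p_l(s_l)$. By (R3) and the Morse lemma with a parameter, there are local coordinates $(u,w)\in\mathbb R\times\mathbb R^{n-1}$, with $u$ a function of $s_j$ alone, such that
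$$f_\xi-f_\xi(s^*)=u+|w|^2,\qquad \nu=\Delta(u)\,a(u,w)\,du\,dw.$$
Here $a$ is smooth and positive. The function $\Delta$ is integrable, and it vanishes for $u<0$ by minimality of $s^*$.

For small $v>0$, the set $\{f_\xi\le f_\xi(s^*)+v\}$ meets $\operatorname{supp}\nu$ only within this chart, and it has $\nu$-measure zero. Thus
$$\int_0^v\Delta(u)(v-u)^{(n-1)/2}K(u,v-u)\,du=0,\qquad K(u,t)=\int_{|w|\le1}a(u,\sqrt t\,w)\,dw.$$
The kernel $K$ is positive, and it is smooth up to $t=0$ because it is even in $\sqrt t$ [21].

If $n$ is even, convolve this equation with $v^{-1/2}$. That raises the exponent by $\frac12$ and gives another smooth positive kernel. So we may assume that the exponent is an integer $k$. Differentiating $k+1$ times gives $|\Delta(v)|\le C\int_0^v|\Delta|$ for almost all small $v$. By Gronwall's inequality, $\Delta=0$ near $0$.

*Step 5: conclusion.* We have shown that $\nu=0$, so $\tau_j(T_j)$ has the density $p_j$. A critical point of $\tau_j$ would put mass at least $c\sqrt r$ within distance $r$ of its image. This is impossible because $p_j$ is continuous. So $\tau_j$ is a proper local diffeomorphism, hence a finite covering. □

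### 4.6 Proof of theorem 3.7

The nondegenerate critical point persists for nearby directions. Among these choose $\xi_0$ satisfying (R2), and (R3) on the whole source space, for both maps. Let $x_0$ be the image of the critical point.

Take a smooth cutoff $\psi$ that equals $1$ near $x_0$. By properness, if its support is small, all critical points of $f_{\xi_0}$ and $g_{\xi_0}$ over that support map to $x_0$. By (R3) each map has at most one such point. Along a curve $\xi(\theta)$ as in section 4.4, no further critical points appear over the support for small $\theta$.

Expand $\mathbb E[\psi(X)e^{i\lambda\langle\xi(\theta),X\rangle}]$ by stationary phase in both models. The first model gives a modulus of exact order $\lambda^{-n/2}$. Hence $g$ does have a critical point there, and $n'=n$. The leading terms also show that the critical values and the factors $e^{i\pi\operatorname{sgn}H/4}$ agree. On a subinterval we thus obtain two sheets with equal series.

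Lemma 4.5 and the last paragraph of section 4.4 give (1) on a box. Step 1 of section 4.5 makes it global, with proper maps $\tau_j$. By (R1) for $g$, each $\tau_j$ is an injective immersion, so it is a diffeomorphism. □

### 4.7 Proof of proposition 3.5

The span of the $\mu_\nu$ realizes arbitrary 2-jets at any two distinct points, and arbitrary values at any four. Consider a semialgebraic condition of codimension at least $k$ on these data and on $\xi\neq0$. Apply parametric transversality [9] to each of its strata. For almost all $(c_\nu)$, the points and directions satisfying the condition then form a countable union of manifolds of codimension at least $k$. If their dimension is less than $m$, only a null set of directions occurs. We use this for finitely many conditions.

*(R1).* Fix two different values $z,z'$ of the variables other than $s_j$. The equations $f(u,z)=f(u',z)$ and $f(u,z')=f(u',z')$ impose $2m$ conditions on the two variables $u\ne u'$. The equation $\partial_jf(u,z)=0$ imposes $m$ conditions on one variable. Almost surely, neither system has a solution.

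*(R2).* Criticality imposes $n$ conditions on the $n+m$ variables $(s,\xi)$. Failure of (R2) imposes a further algebraic condition. This condition is nontrivial: (R2) holds when $H$ is the identity and $Df$ has columns $w,2w,\dots,nw$ with $0\ne w\perp\xi$. So failures have dimension at most $m-1$.

*(R3), nondegeneracy.* Fix $j$, and let $D'f$ and $H'$ be the derivative of $f$ and the Hessian of $f_\xi$ in the other $n-1$ variables. A point is critical on its slice if $D'f^\top\xi=0$. On a fixed slice, the derivative of this equation in $(s,\xi)$ fails to be onto only if $H'v=0$ and $D'f\,v=0$ for some $v\ne0$. Together with criticality, this has codimension at least
$$(n-1)+(n-1)+(m-1)-(n-2)=n+m-1.$$
So, over all slices together, such pairs $(s,\xi)$ have dimension at most $1<m$. The remaining solutions on a fixed slice form an $m$-manifold. The degenerate critical points among them are the critical points of its projection to $\xi$, and Sard's theorem applies.

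*(R3), distinct values.* On a fixed face $A$, the nondegenerate critical points form countably many analytic branches $a(\xi)$ over balls. The critical value of a branch has gradient $f(a(\xi))$ and Hessian $-D_Af\,H_A^{-1}D_Af^\top$, with derivatives taken along $A$.

Suppose that two branches have distinct points and equal values on a set of positive measure. By analyticity, the gradients and Hessians of their values agree there too. For $(a,b,\xi)$ with $a\neq b$, criticality imposes at least $2(n-1)$ conditions, and equality of the gradients imposes $m$ more. Equality of the Hessians imposes at least one more, because $n,m\ge2$. There are $2n+m$ variables. So, over all faces together, such triples have dimension at most $1<m$, a contradiction. □

## 5. CONCLUSION

For smooth, nowhere analytic sources, one exposed fold seen by two sensors determines an analytic germ of the mixing of any number of sources, among proper analytic models with no more sources. For full models with a generic mixing and sensors bounded below, the whole model is unique in this class.

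The results concern exact laws. They give no rate of estimation, and they do not cover piecewise analytic densities such as the Laplace density. We have also not proved uniqueness of the source laws for bounded real sources, or when $\Xi$ is empty. Since nowhere analytic densities can be approximated by analytic ones, a stable version would need a quantitative measure of non-analyticity.
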